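# AIDE revisited: A short proof of the divergence bound and its monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence estimators let practitioners compare approximate inference algorithms whose output densities cannot be evaluated. One example is the auxiliary inference divergence estimator (AIDE) of Cusumano-Towner and Mansinghka. Its expectation bounds the symmetrized KL divergence from above, and the bound never loosens as meta-inference runs are added. This paper gives a short, self-contained proof of that theorem. The proof evaluates AIDE's density ratio at two budgets on the same samples, and shows by symmetry that the quotient of the two values has mean at most one. Both claims then follow from $\log z\le z-1$. No moment conditions are needed, and zero weights and infinite divergences are allowed.

## 1 Introduction

Sampling-based inference algorithms are easy to run and hard to evaluate. The density of an algorithm's output is an integral over all of its internal random choices, so divergences that involve this density are usually out of reach. AIDE [1] replaces each such integral with an average of importance weights. The main theorem of [1] justifies the replacement: the resulting error is conservative on average, and averaging more weights cannot increase it.

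Existing proofs treat the numerator and denominator of AIDE's density ratio separately. They also treat the bound and its monotonicity separately. This leaves four inequalities, which are established using auxiliary densities on lists of traces and convexity arguments over subsets of those traces [1, 2, 3].

This paper derives the whole theorem from one inequality. The main idea is to regard the exact output densities as one more meta-inference budget, labeled $\infty$, and to compare any two budgets directly. The upper bound is then a case of monotonicity, and monotonicity reduces to cancelling two fractions. Section 3 states the theorem, and Appendix A gives the complete proof.

## 2 Background

Consider a gold-standard inference algorithm $g$ and a target inference algorithm $t$. Each returns a random point $x$, with output densities $q_g(x)$ and $q_t(x)$ relative to a common $\sigma$-finite measure $dx$. We write
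$$
D_{\mathrm{KL}}(q_a\|q_b)=\mathbb E_{x\sim q_a}\!\left[\log\frac{q_a(x)}{q_b(x)}\right],
\qquad
D=D_{\mathrm{KL}}(q_g\|q_t)+D_{\mathrm{KL}}(q_t\|q_g),
$$
where $\log(c/0)=+\infty$ for $c>0$. The quantity $D\in[0,\infty]$ is the symmetrized KL divergence. The posterior that the two algorithms approximate plays no part in the analysis.

## 3 Bounding the symmetrized KL divergence with one inequality

This section recalls the formalism and the estimator of [1], states the guarantee, and describes the cancellation behind it.

### 3.1 Traces and meta-inference

**Definition 1** (Generative inference model [1]). A *generative inference model* for an algorithm is a joint probability density $q(u,x)$ whose marginal $\int q(u,x)\,du$ is the algorithm's output density $q(x)$. The variable $u$ is called the *trace*.

**Definition 2** (Meta-inference algorithm [1]). A *meta-inference algorithm* for $q$ consists of a probability density $r(u;x)$ on traces for each $x$, together with the weight function
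$$
\xi(u,x)=Z\,\frac{q(u,x)}{r(u;x)},
$$
where $Z>0$ is a constant that may be unknown.

This ratio presupposes that $r(u;x)>0$ wherever $q(u,x)>0$. We set $\xi=0$ where both vanish. Appendix B shows that the theorem survives even without this support condition. It also covers the point masses that arise for sequential Monte Carlo (SMC).

### 3.2 The estimator and its guarantee

Equip each algorithm $a\in\{g,t\}$ with a model $q_a$, a meta-inference algorithm $(r_a,\xi_a)$ with constant $Z_a$, and positive integers $N_a$ and $M_a$.

> **Algorithm 1** (AIDE [1])
>
> **Procedure** $\mathrm{Term}(a,b)$:
>
> 1. Draw $(u_1,x)\sim q_a(u,x)$.
> 2. Given $x$, independently draw $u_2,\dots,u_{M_a}\sim r_a(\cdot\,;x)$ and $v_1,\dots,v_{M_b}\sim r_b(\cdot\,;x)$.
> 3. Return $\displaystyle\log\frac{\frac1{M_a}\sum_{i=1}^{M_a}\xi_a(u_i,x)}{\frac1{M_b}\sum_{i=1}^{M_b}\xi_b(v_i,x)}$.
>
> **Output** $\hat D$: the average of $N_g$ calls to $\mathrm{Term}(g,t)$ plus the average of $N_t$ calls to $\mathrm{Term}(t,g)$, with all calls independent.

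**Theorem 1** (Cusumano-Towner and Mansinghka [1]). *The expectation $\mathbb E[\hat D]$ exists, possibly as $+\infty$. It satisfies $\mathbb E[\hat D]\ge D$, and it is a nonincreasing function of each of $M_g$ and $M_t$.*

Appendix A contains the proof. In outline, let $A_j/B_k$ be the ratio in step 3 when the two averages have $j$ and $k$ terms. Raising the budget to $(J,K)$ multiplies this ratio by $(A_J/A_j)(B_k/B_K)$. If $u_1$ is drawn from $r_a$ like the other traces, importance sampling supplies an extra factor $A_1$, and the traces in each list become exchangeable. Inside the expectation we may then replace $A_1$ by $A_j$ and $B_k$ by $B_K$:
$$
A_1\,\frac{A_J}{A_j}\,\frac{B_k}{B_K}
\quad\longrightarrow\quad
A_j\,\frac{A_J}{A_j}\,\frac{B_K}{B_K}.
$$
Only $A_J$ remains, and for $Z_a=1$ it integrates to one. A multiplier of mean at most one cannot raise an expected logarithm.

The same calculation controls individual runs of AIDE.

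**Corollary 2.** *Obtain $\hat D'$ from the calls that produced $\hat D$, either by raising $M_g$ and $M_t$ to fixed values and appending fresh meta-inference traces, or by replacing both averages in step 3 with the exact output densities. Then for every $\epsilon>0$,*
$$
\Pr(\hat D'>\hat D+\epsilon)\le e^{-\epsilon\min(N_g,N_t)}.
$$

## 4 Related Work

The original proof [1] splits the expectation of each term into a divergence and two bias terms. It introduces a mixture density and a product density for each algorithm, and identifies each bias term as an expected KL divergence between them. Nonnegativity of these divergences gives the bound. For monotonicity, it writes each mixture as an average of leave-one-out mixtures and applies convexity of the KL divergence, once in each argument.

The shortest other route we know combines two results on log marginal densities. Burda et al. [2] show that the expected logarithm of an importance sampling average is a lower bound that improves with the number of samples. They use Jensen's inequality and a random subset of the samples. Sobolev and Vetrov [3], extending Molchanov et al. [4], prove the matching upper bound and its monotonicity when one sample is exact. They express the gaps as KL divergences to auxiliary densities, which must be shown to be normalized. They also combine the two bounds into an upper bound on a KL divergence.

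The present proof differs from both routes in two ways. First, it keeps AIDE's ratio intact and treats the exact densities as a budget, so the four inequalities become one. Second, it constructs no mixtures, random subsets or divergences between lists of traces. Its only auxiliary distribution is that of independent meta-inference draws.

The individual ingredients are known. Permutation symmetry is already used in [1], and averaging over the position of a distinguished weight appears in an argument of Naesseth reported by Cremer et al. [5]. Our identity for the $A$ factor is essentially the normalization fact behind [3], which is the closest earlier work. Our identity for the $B$ factor is the textbook formula $\mathbb E[S_k/S_K]=k/K$ for partial sums of positive i.i.d. variables. Poole et al. [6] pair this kind of symmetry with a tangent bound on the logarithm to derive the InfoNCE bound. The passage to a tail bound through Markov's inequality follows Grosse et al. [7]. What this paper contributes is the single comparison, Equation (4), that yields all of Theorem 1.

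Other work explains parts of the theorem through general principles. Cusumano-Towner and Mansinghka [8] and Domke [9] interpret related upper bounds as symmetrized divergences on extended spaces. Mattei and Frellsen [10] study the monotonicity result of [2] through the convex order. Our proof does not rely on any result cited in this section.

## 5 Discussion

The brevity of the argument invites two questions.

*Has the difficulty been moved into a standard theorem?* The proof uses Tonelli's theorem, the invariance of an i.i.d. list under permutation, and $\log z\le z-1$. It does not invoke the data processing inequality, the chain rule, or convexity or nonnegativity of the KL divergence.

*Is anything lost?* The theorem is obtained in full, and in fact separately for each direction of the divergence. The longer proof in [1] does produce an additional exact expression for the bias in terms of meta-inference error. That expression is not part of the theorem and is not rederived here. It remains useful for designing meta-inference algorithms, because Theorem 1 gives the sign of the bias but not its size.

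## References

[1] M. F. Cusumano-Towner and V. K. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. *NIPS*, 2017. arXiv:1705.07224.

[2] Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016. arXiv:1509.00519.

[3] A. Sobolev and D. Vetrov. Importance weighted hierarchical variational inference. *NeurIPS*, 2019. arXiv:1905.03290.

[4] D. Molchanov, V. Kharitonov, A. Sobolev, and D. Vetrov. Doubly semi-implicit variational inference. *AISTATS*, 2019. arXiv:1810.02789.

[5] C. Cremer, Q. Morris, and D. Duvenaud. Reinterpreting importance-weighted autoencoders. arXiv:1704.02916, 2017.

[6] B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

[7] R. B. Grosse, Z. Ghahramani, and R. P. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

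[8] M. F. Cusumano-Towner and V. K. Mansinghka. Measuring the non-asymptotic convergence of sequential Monte Carlo samplers using probabilistic programming. arXiv:1612.02161, 2016.

[9] J. Domke. An easy to interpret diagnostic for approximate inference: Symmetric divergence over simulations. arXiv:2103.01030, 2021.

[10] P.-A. Mattei and J. Frellsen. Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. arXiv:2201.10989, 2022.

## A Proofs

**Theorem 1.** *The expectation $\mathbb E[\hat D]$ exists, possibly as $+\infty$. It satisfies $\mathbb E[\hat D]\ge D$, and it is a nonincreasing function of each of $M_g$ and $M_t$.*

*Proof.* The constants $Z_g$ and $Z_t$ cancel in $\hat D$, so take both to be $1$. Let $(a,b)$ be $(g,t)$ or $(t,g)$. Continue the draws in step 2 of $\mathrm{Term}(a,b)$ indefinitely, and put
$$
A_j=\frac1j\sum_{i=1}^j\xi_a(u_i,x),\qquad
B_k=\frac1k\sum_{i=1}^k\xi_b(v_i,x),\qquad
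A_\infty=q_a(x),\qquad B_\infty=q_b(x).
$$
Here $\infty$ is only a label, and no limit is taken. Almost surely $0<A_j<\infty$ and $B_k<\infty$, so $L_{jk}=\log(A_j/B_k)$ lies in $(-\infty,\infty]$. The call returns $L_{M_aM_b}$, while $\mathbb E[L_{\infty\infty}]=D_{\mathrm{KL}}(q_a\|q_b)$. It therefore suffices to show that the following expectations exist and satisfy
$$
-\infty<\mathbb E[L_{JK}]\le\mathbb E[L_{jk}]
\qquad\text{for }1\le j\le J\le\infty,\quad 1\le k\le K\le\infty. \tag{1}
$$
Summed over the two orders of $(a,b)$, the case $J=K=\infty$ gives the bound, and the finite cases give monotonicity.

Let $\mathbb E_x$ denote expectation when $x$ is fixed and all traces, *including* $u_1$, are drawn independently by meta-inference. Since $q=\xi r$ for each algorithm,
$$
\mathbb E_x[A_j]=q_a(x),\qquad \mathbb E_x[B_k]=q_b(x),\qquad
\mathbb E[h]=\int\mathbb E_x[A_1h]\,dx \tag{2}
$$
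for every measurable function $h\ge0$ of $x$ and the traces.

If $h\ge0$ is symmetric in $u_1,\dots,u_j$, then $\mathbb E_x[\xi_a(u_i,x)\,h]$ is the same for all $i\le j$. Averaging gives
$$
\mathbb E_x[A_i\,h]=\mathbb E_x[A_j\,h]\qquad\text{for }i\le j. \tag{3}
$$
By (2), this also holds for $j=\infty$ when $h$ depends only on $x$. The same statements hold for the $B$'s and the $v$'s.

In the next two displays, read a fraction with zero denominator as $0$. Apply (2) and the independence of the two lists under $\mathbb E_x$. Then apply (3) to the $A$'s with $h=A_J/A_j$, and to the $B$'s with $h=1/B_K$:
$$
\begin{aligned}
\mathbb E\!\left[\frac{A_J}{A_j}\,\frac{B_k}{B_K}\right]
&=\int\mathbb E_x\!\left[A_1\frac{A_J}{A_j}\right]\mathbb E_x\!\left[\frac{B_k}{B_K}\right]dx\\
&=\int\mathbb E_x\!\left[A_j\frac{A_J}{A_j}\right]\mathbb E_x\!\left[\frac{B_K}{B_K}\right]dx
\;\le\;\int q_a(x)\,dx=1.
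\end{aligned}\tag{4}
$$
The same steps with $h=1/A_j$ give
$$
\mathbb E\big[e^{-L_{jk}}\big]=\mathbb E\!\left[\frac{B_k}{A_j}\right]
=\int\mathbb E_x\!\left[\frac{A_j}{A_j}\right]q_b(x)\,dx\le1, \tag{5}
$$
so every $L_{jk}$ has an integrable negative part, and its expectation exists in $(-\infty,\infty]$.

If $\mathbb E[L_{jk}]=\infty$, then (1) holds. Otherwise $B_k>0$ almost surely, and hence $B_K>0$ almost surely (for $K=\infty$, use $\mathbb E_x[B_k]=B_\infty$). The inequality $\log z\le z-1$ now gives
$$
L_{JK}\le L_{jk}+\frac{A_J}{A_j}\,\frac{B_k}{B_K}-1.
$$
Taking expectations and using (4) proves (1). $\square$

*Proof of Corollary 2.* Put $N=\min(N_g,N_t)$. For each call to $\mathrm{Term}(a,b)$, let $Y$ be the variable inside the left-hand expectation in (4), with $(j,k)$ the old budget and $(J,K)$ the new one. Since $N/N_a\le1$, Jensen's inequality and (4) give $\mathbb E[Y^{N/N_a}]\le1$. The calls are independent, so the product $W$ of these powers over all calls has mean at most one.

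On the event $\hat D'>\hat D+\epsilon$, the estimate $\hat D$ is finite. Almost surely on this event no denominator vanishes, and so $W=e^{N(\hat D'-\hat D)}>e^{N\epsilon}$. Markov's inequality completes the proof. $\square$

## B Point masses and incomplete support

**Point masses.** For SMC, both $q(u,x)$ and $r(u;x)$ contain a point mass that ties $x$ to one of the particles [1]. In that case Definition 2 means that $\xi/Z$ is the density of the law of $(u,x)$ relative to $r(du;x)\,dx$. This gives (2), with the first two identities holding for almost every $x$. The proof is otherwise unchanged.

**Incomplete support.** Suppose that, for one or both algorithms, $q(u,x)$ gives positive probability to the set where $r(u;x)=0$. Put $\xi=+\infty$ where $q>0=r$, and let $j$ and $k$ be finite.

Traces drawn by meta-inference still have finite weights almost surely. So on the event $r_a(u_1;x)=0$, we have $L_{jk}=+\infty$ and $B_k/A_j=0$ almost surely. The last identity in (2) remains valid for functions that vanish on this event, and $\mathbb E_x[B_k]\le q_b(x)$. Hence the bound $\mathbb E[e^{-L_{jk}}]\le1$ from (5) persists for both orders of $(a,b)$, and $\mathbb E[\hat D]$ exists.

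At least one call returns $+\infty$ with positive probability. Thus $\mathbb E[\hat D]=+\infty$ for all $M_g$ and $M_t$, and both claims of Theorem 1 hold.
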